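\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A Multiscale Direct Solver for Nondegenerate Analytic\\
Fourier Integral Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a direct solver, with proved bounds on cost and error,
for the Tikhonov-regularized inversion of discrete Fourier integral
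operators. The operator is periodic, its phase is analytic and
nondegenerate, and its amplitude is analytic in the frequency. The sample
points are arbitrary, and the cost is polylogarithmic in the reciprocals
of the accuracy and the regularization parameter. In two dimensions, with
$N\times N$ frequencies and $O(N^2)$ samples, a factorization takes
$\Ot(N^\omega)$ arithmetic operations, where $\omega\le3$ is an exponent
for matrix multiplication. Each solve then takes $\Ot(N^2)$ operations.
The method decomposes the frequency domain into coronas along its boundary
as well as around the origin. We show that for scattered samples the
two-dimensional problem is at least as hard as a dense linear system of
order $N-1$. We also find the limiting singular value distribution on the
uniform grid with unit amplitude. For a generic phase, a positive fraction
of the singular values are exponentially small, and the normal matrix has
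well-separated blocks whose numerical rank is proportional to its order.
\end{abstract}

\section{Introduction}

The subject of this paper is the inversion of discrete Fourier integral
operators (FIOs). Write $e(t)=e^{2\pi it}$ and $N=2^J$ with $J\ge1$. Given
a finite set $X\subset[0,1)^d$ and a set
$\Omega\subset\Z^d\cap[-N/2,N/2)^d$, the discrete FIO is
\begin{equation}\label{eq:K}
 (Kf)(x)=N^{-d/2}\sum_{\xi\in\Omega}k(x,\xi)f(\xi),\qquad
 k(x,\xi)=a(x,\xi)\,e(\Phi(x,\xi)),\qquad x\in X.
\end{equation}
We make the following assumptions, in which $C_0$ is a fixed constant.
\begin{itemize}
\item[(A1)] $\Phi(x,\xi)-x\cdot\xi$ is real, $1$-periodic in $x$,
positively homogeneous of degree one in $\xi$, and real analytic for
$\xi\ne0$.
\item[(A2)] $\det\nabla_x\nabla_\xi\Phi(x,\xi)\neq0$ for all $x$ and all
$\xi\ne0$.
\item[(A3)] $a$ is $1$-periodic in $x$ and $|a|\le C_0$. Each $a(x,\cdot)$
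extends holomorphically, with the same bound, to
$\{\zeta:|\Re\zeta|>C_0,\ |\Im\zeta|<|\Re\zeta|/C_0\}$.
\item[(A4)] For $w=1,2,4,\dots,N$, the set $\partial\Omega$ meets at most
$C_0(N/w)^{d-1}$ dyadic cubes of side $w$. Here $\partial\Omega$ consists
of the points of $\Omega$ with a nearest lattice neighbor outside $\Omega$.
\end{itemize}
Condition (A2) is the usual hypothesis for the $L^2$ boundedness of FIOs.
The amplitude may vanish and needs no regularity in $x$, so it can carry
data weights. Condition (A4) holds for the full cube and for the lattice
points in a union of boundedly many convex sets, such as a ball or the
wedges of a limited-angle problem.

The matrix $K$ is typically very ill-conditioned, even on a uniform grid
(Theorem~\ref{thm:spec}). We therefore ask for the Tikhonov solution
\begin{equation}\label{eq:tik}
 f_\mu=\operatorname*{argmin}_f\big(\norm{Kf-g}^2+\mu^2\norm f^2\big)
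      =K^*(KK^*+\mu^2I)^{-1}g
\end{equation}
at a cost polylogarithmic in $1/\mu$. This includes ordinary inversion and
least squares. Indeed, if the nonzero singular values of $K$ are at least
$\sigma$, then
\begin{equation}\label{eq:pinv}
 \norm{f_\mu-K^+g}\le\mu^2\sigma^{-3}\norm g .
\end{equation}

\subsection{Previous work}

Fast algorithms for the forward problem are well established. Building on
the butterfly scheme of \cite{MB,OWR}, Cand\`es, Demanet and Ying
\cite{CDY} applied $K$ in quasi-linear time. Li, Yang and Ying \cite{LYY}
replaced the polar coordinates of that algorithm by Cartesian coronas
around the singular point $\xi=0$. The propagation of interpolation errors
in butterfly algorithms is analyzed in \cite{BBM}.

For the inverse problem one can combine these algorithms with conjugate
gradients, but the standard bound on the number of iterations is
proportional to $\norm K/\mu$. Feliu-Fab\`a and Ying \cite{FY} proposed to
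represent $K^*K$ as a hierarchical matrix and to invert that
representation. They demonstrated the method numerically in one and two
dimensions. Li and Liu \cite{LL} recently approached the same problem with
hierarchically semiseparable matrices. For the one-dimensional Fourier
kernel, fast direct solvers with rigorous bounds are known \cite{DR,WEB}.
We know of no earlier theorem that provides a fast direct solver for
general phases satisfying (A1) and (A2).

Several of our tools are standard. The elimination of
Section~\ref{sec:elim} is a form of the hierarchical solvers of
\cite{MR,CGP}, which are related to nested dissection \cite{George}. The
oscillatory Chebyshev interpolation comes from \cite{CDY,LYY}. Splitting a
kernel into pieces of geometrically decreasing range is the idea of
multilevel summation \cite{BL,JG}. The first two parts of
Theorem~\ref{thm:spec} follow the tradition of \cite{KMS,Landau}.

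\subsection{Motivation}

The solution \eqref{eq:tik} can be written with either $K^*K$ or $KK^*$,
but the two matrices have different structures. An entry of $K^*K$ is a sum
over $x$. The local frequency $\nabla_x\Phi(x,\xi)$ can leave the Nyquist
cube, and then distant frequencies alias onto each other. We shall see that
this generically destroys the hierarchical low-rank structure of $K^*K$.

An entry of $KK^*$ is a sum over lattice points $\xi$. Here no aliasing
occurs, because $x\mapsto\nabla_\xi\Phi(x,\xi)$ is a diffeomorphism of the
torus $\T^d=\R^d/\Z^d$. Two points at distance $2^{-j}$ therefore interact
only through frequencies within about $2^j$ of the set where the summand is
not smooth. That set consists of the origin, which is what the coronas of
\cite{LYY} isolate, and the boundary of $\Omega$. This suggests placing
coronas along the boundary too. A boundary corona of thickness $2^j$
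contains only about $(N/2^j)^{d-1}$ butterfly boxes, and this number
controls the ranks in our solver.

\subsection{Our contribution}

We count exact arithmetic operations, with unit cost for evaluating $a$,
$\Phi$ and elementary functions. Fix $\omega\in(2,3]$ such that $p\times p$
matrices can be multiplied, and hence inverted \cite{BH}, in $O(p^\omega)$
operations. Put
\[
 \ell=\log\frac{N|X|}{\mu\eps}.
\]
The notation $\Ot$ hides a power of $\ell$ that depends only on $d$. Unless
stated otherwise, implied constants depend only on $d$, $\omega$, $\Phi$
and $C_0$. We write $|\cdot|$ for the maximum norm of a point and
$\norm\cdot$ for the Euclidean and spectral norms.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)}. Let $X\subset[0,1)^d$ be any nonempty finite set
and let $\mu,\eps\in(0,1/2]$. A deterministic algorithm computes a
factorization in
\[
 \Ot\big(|X|+N^d+N^{\omega(d-1)}\big)
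\]
operations. Given this factorization and any $g$, it returns $f$ with
$\norm{f-f_\mu}\le\eps\norm g$ in
\[
 \Ot\big(|X|+N^d+N^{2(d-1)}\big)
\]
operations. The second bound also holds for the memory.
\end{theorem}

Although $K$ is dense and oscillatory, these are the exponents of nested
dissection for a sparse matrix on a grid. For $d=1$ both stages are
quasi-linear. For $d=2$ the regularized inverse is stored and applied at
quasi-linear cost, just like the operator itself.

The next theorem shows that in two dimensions the total cost cannot be
lowered by a power of $N$ without the same progress on general linear
systems.

\begin{theorem}\label{thm:hard}
Let $d=2$, $\Phi=x\cdot\xi$ and $a=1$, and let $\Omega$ be the full square.
Suppose that for some $\beta\ge2$ an algorithm computes $f_\mu$ to within
$\eps\norm g$ in $N^\beta\ell^{O(1)}$ operations in total, for every set $X$
of $N^2$ points and all $g,\mu,\eps$. Then every real $m\times m$ system
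$\mathsf Az=b$ with $\norm{\mathsf A}\le1$, $\norm{\mathsf A^{-1}}\le\kappa$
and $\norm b=1$ can be solved to accuracy $\tau\le1/2$ in
$m^\beta\log^{O(1)}(2m\kappa/\tau)$ operations.
\end{theorem}

The best exponent known for the latter problem is that of matrix
multiplication. Theorem~\ref{thm:hard} is a reduction rather than an
unconditional lower bound, and it uses the freedom to choose $X$.

Our last result concerns the standard discretization. Let
$Q=(-1/2,1/2)^d\setminus\{0\}$. For $(x,\eta)\in\T^d\times\T^d$ define
$s(x,\eta)\ge0$ by
\begin{equation}\label{eq:s}
 s(x,\eta)^2=\sum_{\theta\in Q:\ \nabla_x\Phi(x,\theta)\in\eta+\Z^d}
 |\det\nabla_x\nabla_\xi\Phi(x,\theta)|^{-1},
\end{equation}
and let $\nu$ be the measure of the set $\{s=0\}$.

\begin{theorem}\label{thm:spec}
Assume \textup{(A1)} and \textup{(A2)}. Let $a=1$, let
$X=N^{-1}\{0,\dots,N-1\}^d$, and let $\Omega$ be the full cube.
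\begin{itemize}
\item[(i)] As $N\to\infty$, the empirical distribution of the singular
values of $K$ converges weakly to the distribution of $s$ under Lebesgue
measure.
\item[(ii)] For each $\nu'<\nu$ there is $c>0$ such that, for large $N$, at
least $\nu'N^d$ singular values are at most $e^{-cN}$.
\item[(iii)] If $\nu>0$, there are distinct $\theta,\theta'\in Q$ with the
following property. For any neighborhoods $\mathcal V,\mathcal V'\subset Q$
of these points there is $c>0$ such that, for large $N$, the block of $K^*K$
indexed by $N\mathcal V\times N\mathcal V'$ has at least $cN^d$ singular
values larger than $c$.
\item[(iv)] We have $\nu>0$ on an open dense set of the phases satisfying
\textup{(A1)} and \textup{(A2)}, in the topology of
$C^2(\T^d\times S^{d-1})$.
\end{itemize}
\end{theorem}

For instance, $\nu>0$ for the short-time phase of the wave equation with any
nonconstant, positive, periodic analytic speed (Example 2 below).

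\subsection{Organization}

Section~\ref{sec:elim} describes the elimination procedure for a general
matrix in nested form. Section~\ref{sec:lr} proves the locality and low-rank
estimates. Section~\ref{sec:alg} assembles the solver and proves
Theorem~\ref{thm:main}. Section~\ref{sec:obs} proves
Theorems~\ref{thm:hard} and~\ref{thm:spec} and gives examples.
Section~\ref{sec:conc} lists what remains open.

\section{Hierarchical elimination}\label{sec:elim}

Partition $[0,1)^d$ dyadically. A box at level $j$ has side $2^{-j}$, and
the leaves are at level $J$. We write $C\succ A$ if $C$ is a child of $A$.
For a matrix $H$ and a vector $g$ indexed by $X$, let $H_A$ and $g_A$ be
their restrictions to $X\cap A$, which may be empty.

We say that $H$ is in \emph{nested form with widths $p_0,\dots,p_J$} if for
each box $A$ at level $j$ there are matrices $V_A,\wh V_A,R_A,\Theta_A$,
each with at most $p_j$ columns, such that
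\begin{equation}\label{eq:nested}
 H_A=\wh H_A+\wh V_A\Theta_A\wh V_A^*,\qquad V_A=\wh V_AR_A .
\end{equation}
Here $\wh H_A=\mu^2I$ at a leaf. At every other box,
$\wh H_A=\diag(H_C)_{C\succ A}$ and $\wh V_A=\diag(V_C)_{C\succ A}$. Only
the matrices $R_A$ and $\Theta_A$, and the $\wh V_A$ of the leaves, are
stored.

\begin{lemma}\label{lem:elim}
Let $H$ be given in nested form, with every $H_A$ invertible. After
$O(|X|p_J^2+\sum_j2^{jd}p_j^\omega)$ operations, each system $Hu=g$ can be
solved with $O(|X|p_J+\sum_j2^{jd}p_j^2)$ operations and memory.
\end{lemma}

\begin{proof}
Put $S_A=V_A^*H_A^{-1}V_A$ and $\wh S_A=\wh V_A^*\wh H_A^{-1}\wh V_A$. Since
$\det(I+\wh S_A\Theta_A)=\det H_A/\det\wh H_A\neq0$, we may define
$Y_A=(I+\wh S_A\Theta_A)^{-1}$. By \eqref{eq:nested},
$\wh V_A^*\wh H_A^{-1}H_A=(I+\wh S_A\Theta_A)\wh V_A^*$, so
\begin{equation}\label{eq:wood}
 \wh V_A^*H_A^{-1}=Y_A\wh V_A^*\wh H_A^{-1}.
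\end{equation}
The computation makes three passes through the tree.
\begin{enumerate}
\item \emph{Factorization.} At a leaf, $\wh S_A=\mu^{-2}\wh V_A^*\wh V_A$.
Elsewhere $\wh S_A=\diag(S_C)_{C\succ A}$. Moving upward, compute $Y_A$ and
$S_A=R_A^*Y_A\wh S_AR_A$.

\item \emph{Upward pass.} Let $s_A=V_A^*H_A^{-1}g_A$ and
$\wh s_A=\wh V_A^*\wh H_A^{-1}g_A$. At a leaf, $\wh s_A$ is computed
directly. Elsewhere it is the concatenation of the $s_C$. By
\eqref{eq:wood}, $s_A=R_A^*Y_A\wh s_A$.

\item \emph{Downward pass.} We find vectors $t_A$ with
$H_Au_A=g_A-V_At_A$, starting from $t_A=0$ at the root. Given $t_A$,
\eqref{eq:wood} shows that $\wh V_A^*u_A=Y_A(\wh s_A-\wh S_AR_At_A)$. Hence
\[
 \wh H_Au_A=g_A-\wh V_A\wh t_A,\qquad
 \wh t_A=R_At_A+\Theta_AY_A(\wh s_A-\wh S_AR_At_A).
\]
The blocks of $\wh t_A$ serve as the vectors $t_C$ of the children. At a
leaf, $u_A=\mu^{-2}(g_A-\wh V_A\wh t_A)$.
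\end{enumerate}
Apart from products with the leaf matrices $\wh V_A$, a box at level $j$
requires $O(1)$ matrix operations of order $p_j$ in the first pass and
$O(1)$ matrix-vector products of that order in the other two.
\end{proof}

\section{Locality and low-rank approximations}\label{sec:lr}

Throughout this section and the next, we assume (A1)--(A4) and set
\[
 L=\lceil C_*\ell\log\ell\rceil ,
\]
where the large constant $C_*$ is chosen last. In particular $L\ge J+1$.

\begin{lemma}\label{lem:phase}
There are $c_0,c_1\in(0,1]$ such that, for all $x,y\in\R^d$, the function
$h=\Phi(x,\cdot)-\Phi(y,\cdot)$ is holomorphic on the cone
$|\Im\zeta|<c_0|\Re\zeta|$ and satisfies there
\begin{equation}\label{eq:up}
 |\nabla h(\zeta)|\lesssim|x-y|,\qquad
 |\nabla^2h(\zeta)|\lesssim|x-y|/|\zeta| .
\end{equation}
Moreover, for real $\xi\ne0$,
\begin{equation}\label{eq:low}
 \dist(\nabla h(\xi),\Z^d)\ge c_1\dist(x-y,\Z^d).
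\end{equation}
\end{lemma}

\begin{proof}
The extension and \eqref{eq:up} follow from analyticity near the compact set
$\T^d\times S^{d-1}$ and from homogeneity. By (A1) and (A2),
$x\mapsto\nabla_\xi\Phi(x,\xi)$ induces a local diffeomorphism of $\T^d$,
hence a covering map. It is homotopic to the identity, so it has one sheet
and is a diffeomorphism. The derivatives of the inverse maps are bounded
uniformly in $\xi$, by compactness and homogeneity. This gives
\eqref{eq:low}.
\end{proof}

We need a discrete form of the principle of nonstationary phase.

\begin{lemma}\label{lem:gauss}
Let $z_0\in\R$, $\rho\ge1$, $0<\delta\le1/2$ and
$0<\gamma\le\pi\delta\rho$. Let $b$ and $h$ be holomorphic on the disc
$|z-z_0|<4\rho$, with $h$ real on the real axis. Suppose that on this disc
$|b|\le1$ and $\delta\le\Re h'-m\le1-\delta$ for a fixed integer $m$. Then
\[
 \Big|\sum_{n\in\Z,\ |n-z_0|\le2\rho}
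 e^{-\gamma(n-z_0)^2/\rho^2}\,b(n)\,e(h(n))\Big|\lesssim\rho e^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Replacing $h(z)$ by $h(z)-mz$, we may take $m=0$. By the residue theorem
the sum equals
\[
 \oint e^{-\gamma(z-z_0)^2/\rho^2}\,b(z)\,\frac{e(h(z))}{e(z)-1}\,dz .
\]
The contour is the rectangle with horizontal sides $\Im z=\pm\rho$ whose
vertical sides pass through the half-integers next to the first and last
summation points. On it, $|e(z)-1|\gtrsim\max(1,e^{-2\pi\Im z})$. Since
$\Im h(r+it)=\int_0^t\Re h'(r+it')\,dt'$, the fraction in the integrand is
$O(e^{-2\pi\delta|\Im z|})$. On the horizontal sides the integrand is thus
$O(e^{\gamma-2\pi\delta\rho})=O(e^{-\gamma})$. On the vertical sides
$|\Re z-z_0|\ge3\rho/2$, so the Gaussian is at most $e^{-5\gamma/4}$ in
modulus.
\end{proof}

\paragraph{The coronas.}
Let $\Sigma=\partial\Omega\cup\{0\}$, and let $C_1\ge2$ be a large constant.
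For $1\le j\le J+1$ put
\[
 \rho_j=2^jL/c_1,\qquad
 \Omega_j=\{\xi\in\Omega:\dist(\xi,\Sigma)>C_1\rho_j\}.
\]
Let $\varphi_j$ be the convolution of the indicator of $\Omega_j$ with the
probability measure on $\{n\in\Z^d:|n|\le2\rho_j\}$ proportional to
$\exp(-L\norm n^2/\rho_j^2)$. Let $\varphi_0$ be the indicator of $\Omega$.

A lattice path that leaves $\Omega$ passes through $\partial\Omega$. Hence
$\varphi_j$ vanishes outside $\Omega$, and it equals one at the points of
$\Omega$ farther than $(C_1+2)\rho_j$ from $\Sigma$. Also
$\varphi_{J+1}=0$, because $\rho_{J+1}>N$. The functions
\[
 \chi_j=\varphi_j-\varphi_{j+1},\qquad 0\le j\le J,
\]
therefore sum to the indicator of $\Omega$. They satisfy $|\chi_j|\le1$ and
are supported in the increasing sets
\[
 \Gamma_j=\{\xi\in\Omega:\dist(\xi,\Sigma)\le(C_1+2)\rho_{j+1}\}.
\]
Correspondingly, $G=KK^*$ splits as
\begin{equation}\label{eq:split}
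 G=\sum_{j=0}^JG_j,\qquad
 G_j(x,y)=N^{-d}\sum_\xi\chi_j(\xi)\,k(x,\xi)\overline{k(y,\xi)} .
\end{equation}
Two boxes at the same level are \emph{adjacent}, written $A\sim A'$, if
their closures meet in $\T^d$. This includes the case $A=A'$.

\begin{theorem}\label{thm:local}
If $x$ and $y$ lie in nonadjacent boxes at level $j$, then
$|G_j(x,y)|\lesssim Ne^{-L}$.
\end{theorem}

\begin{proof}
The hypothesis forces $j\ge1$ and $\dist(x-y,\Z^d)\ge2^{-j}$. For integer
$\xi$ the kernel is periodic in its first argument, so we may translate $y$
to have $|x-y|=\dist(x-y,\Z^d)$. Let $h$ be as in Lemma~\ref{lem:phase}.

Fix $i\in\{j,j+1\}$ and $\xi_0\in\Omega_i$. Then $C_1\rho_i<|\xi_0|\le N$.
By \eqref{eq:low}, one component of $\nabla h(\xi_0)$, say the first, is at
distance at least $c_1|x-y|$ from $\Z$. If $C_1$ is large, the polydisc of
radius $4\rho_i$ about $\xi_0$ lies in the domains of (A3) and
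Lemma~\ref{lem:phase}. By \eqref{eq:up}, and again for large $C_1$,
$\nabla h$ differs there from $\nabla h(\xi_0)$ by at most $c_1|x-y|/2$.

Apply Lemma~\ref{lem:gauss} in the first variable, with the others fixed.
Take $\rho=\rho_i$, $\gamma=L$ and $\delta=c_12^{-i-1}$, so that
$\pi\delta\rho=\pi L/2\ge\gamma$. For $b$ take
$C_0^{-2}a(x,\zeta)\overline{a(y,\bar\zeta)}$. The normalizing sum of the
Gaussian is at least one. It follows that the Gaussian average of
$k(x,\xi)\overline{k(y,\xi)}$ around $\xi_0$ is $O(Ne^{-L})$. There are at
most $N^d$ points $\xi_0$ for each of the two values of $i$, and the claim
follows.
\end{proof}

\paragraph{Interpolation.}
Call a half-open dyadic cube $B\subset\R^d$ of side $w_B\ge1$
\emph{admissible} if $w_B=1$ or $\dist(B,0)\ge C_2w_B$, where $C_2$ is a
large constant. Let $\mathcal B_j$ be the partition of $\R^d$ into maximal
admissible cubes of side at most $2^j$. Then $\mathcal B_{j-1}$ refines
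$\mathcal B_j$. A cube of $\mathcal B_j$ with side $w<2^j$ has an
inadmissible parent, so it lies within $O(w)$ of the origin. There are
$O(1)$ such cubes for each $w$. They play the role of the coronas of
\cite{LYY}.

A unit cube has one \emph{node}, its lattice point. A larger cube has $L^d$
nodes, the tensor grid of Chebyshev zeros in its interior. For a node
$\zeta$ of $B\in\mathcal B_j$, let $M^j_\zeta$ be its Lagrange polynomial on
$B$, extended by zero. On a unit cube this polynomial is $1$. The usual
bound on Lebesgue constants gives
\begin{equation}\label{eq:leb}
 \sum_\zeta|M^j_\zeta(\xi)|\le L^d .
\end{equation}

Let $\mathcal Z_j$ be the set of nodes of the cubes of $\mathcal B_j$ that
meet $\Omega$. Let $Z_j\subset\mathcal Z_j$ be the set of nodes of those
that meet $\Gamma_j$. Then $\mathcal Z_0=\Omega$. Since $\Gamma_j$ lies
within $O(2^jL)$ of $\Sigma$, the count of small cubes and (A4) give
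\begin{equation}\label{eq:count}
 |\mathcal Z_j|\lesssim L^{d+1}(N/2^j)^d,\qquad
 |Z_j|\lesssim L^{2d}(N/2^j)^{d-1}.
\end{equation}

\begin{lemma}\label{lem:interp}
Let $x,y\in\R^d$ with $|x-y|\le2^{1-j}$. Let $b$ be a function on $\R^d$ with
an $O(1)$ holomorphic extension to the domain in \textup{(A3)}, and put
$F(\xi)=b(\xi)\,e(\Phi(x,\xi)-\Phi(y,\xi))$. Then
\[
 F(\xi)=\sum_{\zeta\in\mathcal Z_j}F(\zeta)M^j_\zeta(\xi)+O(e^{-L})
 \qquad\text{for }\xi\in\mathcal Z_0\cup\dots\cup\mathcal Z_j .
\]
\end{lemma}

\begin{proof}
The point $\xi$ lies in a cube $B\in\mathcal B_j$ that meets $\Omega$. If
$w_B=1$, then $\xi$ is its node and the formula is exact. Otherwise, for
large $C_2$, the function $F$ is holomorphic on the polydisc of radius
$2w_B$ about the center of $B$. By \eqref{eq:up}, the imaginary part of its
phase there is $O(|x-y|w_B)=O(1)$, so $F=O(1)$. The polydisc contains the
product of the Bernstein ellipses of parameter $7$ for the sides of $B$.
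Truncating the Chebyshev series of $F$ below degree $L$ in each variable
therefore gives an error $O(7^{-L})$. By \eqref{eq:leb}, the interpolation
error is $O(L^d7^{-L})=O(e^{-L})$.
\end{proof}

We use this lemma twice. The first use gives a quadrature rule for $G_j$.
For $A\sim A'$ at level $j$, choose $n_{AA'}\in\Z^d$ such that the closures
of $A$ and $A'+n_{AA'}$ meet in $\R^d$. Define a diagonal matrix $W_{AA'}$,
indexed by $Z_j$, with entries
\[
 W_{AA'}(\zeta)=e(-n_{AA'}\cdot\zeta)\,\lambda_j(\zeta),\qquad
 \lambda_j(\zeta)=N^{-d}\sum_{\xi\in\Gamma_j}\chi_j(\xi)M^j_\zeta(\xi).
\]
The weights $\lambda_j$ do not depend on the boxes, and
$\sum_\zeta|\lambda_j(\zeta)|\le L^d$. In \eqref{eq:split} we may replace
$y$ by $y+n_{AA'}$ and then apply Lemma~\ref{lem:interp} to the product of
the two kernels. Since $k(y+n,\zeta)=e(n\cdot\zeta)k(y,\zeta)$ for
$n\in\Z^d$, the result is
\begin{equation}\label{eq:quad}
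 G_j(x,y)=\sum_{\zeta\in Z_j}k(x,\zeta)W_{AA'}(\zeta)\overline{k(y,\zeta)}
 +O(e^{-L}),\qquad x\in A,\ y\in A'.
\end{equation}

The second use links consecutive levels. For a box $A$ at level $j\ge1$ with
center $c_A$, define the transfer matrix
\[
 \mathcal T_A(\zeta,\xi)=e(-\Phi(c_A,\zeta))\,M^j_\zeta(\xi)\,
 e(\Phi(c_A,\xi)),\qquad \zeta\in\mathcal Z_j,\ \xi\in\mathcal Z_{j-1}.
\]
Lemma~\ref{lem:interp} with $y=c_A$ and $b=a(x,\cdot)$ gives
\begin{equation}\label{eq:transfer}
 k(x,\xi)=\sum_{\zeta\in\mathcal Z_j}k(x,\zeta)\mathcal T_A(\zeta,\xi)
 +O(e^{-L}),\qquad x\in A,\ \xi\in\mathcal Z_{j-1}.
\end{equation}
Because $\Gamma_{j-1}\subset\Gamma_j$ and the partitions are nested, the
columns of $\mathcal T_A$ indexed by $Z_{j-1}$ vanish outside the rows
$Z_j$. We denote the $Z_j\times Z_{j-1}$ submatrix by $T_A$.

\section{Multiscale direct solver}\label{sec:alg}

We now replace the approximate relation \eqref{eq:transfer} by an exact one.
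For $x\in X$ define row vectors $k_j(x,\cdot)$, indexed by $\mathcal Z_j$, by
\[
 k_J(x,\cdot)=k(x,\cdot),\qquad
 k_{j-1}(x,\cdot)=k_j(x,\cdot)\,\mathcal T_A,
\]
where $A$ is the box at level $j$ containing $x$. For each box $A$ at level
$j$, let $U_A$ be the matrix $[k_j(x,\zeta)]_{x\in X\cap A,\,\zeta\in Z_j}$,
padded with zero rows when necessary. If $P$ is the parent of $A$, then
\begin{equation}\label{eq:U}
 U_P\big|_{X\cap A}=U_AT_A .
\end{equation}
Our approximations to $K$ and $G$ are
\begin{equation}\label{eq:tilde}
 \wt K=N^{-d/2}[k_0(x,\xi)]_{x\in X,\,\xi\in\Omega},\qquad
 \wt G=\sum_{j=0}^J\ \sum_{A\sim A'\text{ at level }j}U_AW_{AA'}U_{A'}^* .
\end{equation}

\subsection{Nested form and algorithm}

\begin{lemma}\label{lem:form}
The matrix $H=\wt G+\mu^2I$ has a nested form with widths
$p_j=O(L^{2d+1}(N/2^j)^{d-1})$. It can be assembled from the matrices $T_A$,
$W_{AA'}$ and the leaf matrices $U_A$ in $O(\sum_j2^{jd}p_j^\omega)$
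operations.
\end{lemma}

\begin{proof}
Adjacent boxes $A,A'$ have adjacent parents $P,P'$. Starting with $E=W$ at
the root, define
\[
 E_{AA'}=W_{AA'}+T_AE_{PP'}T_{A'}^* .
\]
Let $j$ be the level of $A$ and $A'$. By \eqref{eq:U} and induction, the
levels $0,\dots,j$ of \eqref{eq:tilde} contribute exactly
$U_AE_{AA'}U_{A'}^*$ to the block $A\times A'$ of $\wt G$. At a leaf we can
therefore take $\wh V_A=V_A=U_A$, $R_A=I$ and $\Theta_A=E_{AA}$.

For any box $A$, let $\mathcal F(A)$ consist of the boxes $D\subset A$ whose
closures meet the boundary of $A$, including $A$ itself. Let $V_A$ be the
matrix with block columns $U_D$, $D\in\mathcal F(A)$. By \eqref{eq:count},
its number of columns is at most a constant times
\[
 \sum_{i=j}^J2^{(i-j)(d-1)}|Z_i|\lesssim L^{2d+1}(N/2^j)^{d-1}.
\]

Suppose that $A$ is not a leaf. Each $D\in\mathcal F(A)$ other than $A$
belongs to $\mathcal F(C)$ for the child $C$ containing it. The remaining
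block $U_A$ equals $U_CT_C$ on each child $C$. Thus $V_A=\wh V_AR_A$, where
the nonzero blocks of $R_A$ are identity matrices and the $T_C$.

It remains to represent the block $C\times C'$ of $\wt G$ for distinct
children $C,C'$ of $A$. These are adjacent, so the levels up to $j+1$
contribute $U_CE_{CC'}U_{C'}^*$. The finer levels contribute the terms
$U_DW_{DD'}U_{D'}^*$ with $D\subsetneq C$, $D'\subsetneq C'$ and $D\sim D'$.
In each such term $D\in\mathcal F(C)$ and $D'\in\mathcal F(C')$. Place
$E_{CC'}$ and these $W_{DD'}$ in the corresponding blocks of $\Theta_A$, and
set all other blocks to zero. Then \eqref{eq:nested} holds.

Each box has at most $3^d$ adjacent boxes. The assembly therefore takes
$O(1)$ matrix operations of order $O(p_j)$ per box.
\end{proof}

The solver is as follows.
\begin{enumerate}
\item \emph{Preliminaries.} Sort $X$ into the leaves. Compute the functions
$\chi_j$, the nodes, and the weights $\lambda_j$.
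\item \emph{Initialization.} Form the sparse matrices $\mathcal T_A$, the
diagonal matrices $W_{AA'}$, and the values $k(x,\zeta)$ for $x\in X$ and
$\zeta\in\mathcal Z_J$.
\item \emph{Factorization.} Assemble the nested form of $H$ by
Lemma~\ref{lem:form}, and run the first pass of Lemma~\ref{lem:elim}.
\item \emph{Solution.} Given $g$, compute $u=H^{-1}g$ by the other two
passes.
\item \emph{Termination.} For each leaf $A$, form
$v_A(\zeta)=\sum_{x\in X\cap A}\overline{k(x,\zeta)}u(x)$ for
$\zeta\in\mathcal Z_J$. Moving upward, set
$v_P=\sum_{A\succ P}\mathcal T_A^*v_A$. Return
$f=N^{-d/2}v_{\rm root}$, which equals $\wt K^*u$.
\end{enumerate}
The last step is an adjoint butterfly algorithm. The matrices $U_A$ and
$V_A$ are never formed above the leaves.

\subsection{Error and complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta_j$ be the maximum of $|k_j-k|$ on $X\times\mathcal Z_j$. Then
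$\delta_J=0$, and \eqref{eq:leb} and \eqref{eq:transfer} give
$\delta_{j-1}\le L^d\delta_j+O(e^{-L})$. Hence
$\delta_j\lesssim JL^{dJ}e^{-L}$. As $J\lesssim\ell$, the ratio
$(J\log L)/L$ is as small as we like once $C_*$ is large. In particular
$\delta_j\le1$. Use Theorem~\ref{thm:local} for nonadjacent boxes and
\eqref{eq:quad} for adjacent ones. For large $C_*$ we obtain
\[
 |\wt G(x,y)-G(x,y)|\lesssim J\big(N+JL^{d(J+1)}\big)e^{-L}\le e^{-L/2}.
\]
It follows that
\[
 \norm{\wt G-G}\lesssim|X|e^{-L/2},\qquad
 \norm{\wt K-K}\lesssim|X|^{1/2}e^{-L/2},\qquad
 \norm K\lesssim|X|^{1/2}.
\]
For large $C_*$ the first norm is at most $\mu^2/2$. Every principal
submatrix of $G+\mu^2I$ is at least $\mu^2I$. Thus every $H_A$ is
invertible, with $\norm{H_A^{-1}}\le2\mu^{-2}$, and Lemma~\ref{lem:elim}
applies. By the resolvent identity,
\[
 \norm{\wt K^*H^{-1}-K^*(G+\mu^2I)^{-1}}
 \lesssim|X|^{3/2}\mu^{-4}e^{-L/2}.
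\]
For large $C_*$ the left side is therefore at most $\eps$.

We turn to the cost. Each nonempty $\Omega_j$ has $\rho_j\le N$, so
$\Omega_j$ and $\varphi_j$ are found by FFT convolutions on a grid of
$O(N^d)$ points. Each $\xi\in\Omega$ contributes to at most $L^d$ weights
per level. Each column of $\mathcal T_A$ has at most $L^d$ nonzero entries,
so by \eqref{eq:count} all transfer matrices together have $\Ot(N^d)$ of
them. Steps 1, 2 and 5 thus cost $\Ot(|X|+N^d)$. For steps 3 and 4, use
Lemmas~\ref{lem:elim} and~\ref{lem:form} together with
\[
 \sum_{j=0}^J2^{jd}(N/2^j)^{t(d-1)}\le(J+1)\max\big(N^d,N^{t(d-1)}\big)
\]
for $t=\omega$ and $t=2$. The case $t=2$ also bounds the memory.
\end{proof}

\section{Hardness and conditioning}\label{sec:obs}

\subsection{Reduction from dense linear systems}

The idea is to delete one row of the uniform grid, except for one point, and
to record the entries of a matrix in tiny displacements of the other points.

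\begin{proof}[Proof of Theorem~\ref{thm:hard}]
After padding $\mathsf A$ with an identity block, we may assume $m=N-1$.
Index $\mathsf A$ by $1\le k,j<N$ and put $\mathsf A_{k0}=0$. For
$0<\delta<1/(2N)$, let $X$ consist of the $N^2$ distinct points
\[
 (0,0),\qquad
 \Big(\frac jN,\frac kN+\delta\mathsf A_{kj}\Big),\qquad
 \Big(\frac1{2N},\frac kN\Big)
 \qquad(0\le j<N,\ 1\le k<N).
\]
Given $f$, let
$F(x)=e(\tfrac12(x_1+x_2))\,N^{-1}\sum_{\xi\in\Omega}f(\xi)e(x\cdot\xi)$.
Up to known unimodular factors, $Kf$ is the restriction of $F$ to $X$. The
map from $f$ to the grid values $u_{jk}=F(j/N,k/N)$, $0\le j,k<N$, is
unitary, and
\[
 F(x)=\sum_{j,k}u_{jk}\,D(x_1-j/N)\,D(x_2-k/N),\qquad
 D(t)=\frac{\sin\pi Nt}{N\sin\pi t}.
\]
We have $|D'|\le\pi N$ and $|D''|\le\pi^2N^2$. The numbers
\[
 \alpha_k=D'(k/N)=\frac{(-1)^k\pi}{\sin(\pi k/N)},\qquad
 \gamma_j=D\Big(\frac1{2N}-\frac jN\Big)
\]
satisfy $\pi\le|\alpha_k|\le\pi N$ and $1/N\le|\gamma_j|\le1$.

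Introduce the unknowns $v_j=u_{j0}$ and $w_{jk}=u_{jk}/\delta$ for $k\ge1$.
Let $\mathsf M_\delta$ map $(v,w)$ to the values of $F$ on $X$, with every
value except $F(0,0)$ divided by $\delta$. By Taylor's formula, each entry of
$\mathsf M_\delta$ differs by $O(\delta N^2)$ from the corresponding entry of
\[
 \mathsf M_0:(v,w)\longmapsto
 \Big(v_0,\ \ \big(w_{jk}+\alpha_k\mathsf A_{kj}v_j\big)_{j,k},\ \
 \big(\textstyle\sum_j\gamma_jw_{jk}\big)_k\Big).
\]
Eliminating $w$ from $\mathsf M_0(v,w)=(r_0,(r_{jk}),(r_k))$ leaves
$v_0=r_0$ and
\[
 \alpha_k\sum_{j\ge1}\mathsf A_{kj}\gamma_jv_j
 =\sum_j\gamma_jr_{jk}-r_k,\qquad 1\le k<N.
\]
Thus $\norm{\mathsf M_0^{-1}}\le N^{O(1)}\kappa$. For the right-hand side
$r_0=r_{jk}=0$, $r_k=-\alpha_kb_k$, the solution satisfies
$(\gamma_jv_j)_{j\ge1}=\mathsf A^{-1}b$.

Choose $\delta=\tau N^{-C_3}\kappa^{-2}$ with a large absolute constant
$C_3$. By a Neumann series, $\mathsf M_\delta$ is invertible, and its
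solution for this right-hand side is within $\tau/2$ of that of
$\mathsf M_0$. Undoing the scalings gives a system $Kf=g$ with
$\norm g\le1$ and $\norm{K^{-1}}\le N^{O(1)}\kappa/\delta$. By
\eqref{eq:pinv}, there are $\mu,\eps\ge(\tau/N\kappa)^{O(1)}$ for which the
assumed algorithm returns $K^{-1}g$ to within $\tau/2$. One FFT then gives
$(\gamma_jv_j)_{j\ge1}$, which is within $\tau$ of $\mathsf A^{-1}b$. The
reduction takes $O(N^2\log N)$ operations, and
$\ell=O(\log(N\kappa/\tau))$.
\end{proof}

\subsection{Singular values on the uniform grid}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
(i) For $\psi\in C_c^\infty(Q)$ with $0\le\psi\le1$, put
$K_\psi=K\diag(\psi(\xi/N))$ and $G_\psi=K_\psi K_\psi^*$. Define $s_\psi$ by
inserting the factor $\psi(\theta)^2$ in \eqref{eq:s}. By (A2), $s_\psi$ is
continuous.

Let $n\in\Z^d$ with $|n|\le N/2$, and put
$h(\theta)=N\big(\Phi(x,\theta)-\Phi(x-n/N,\theta)\big)$. Homogeneity and
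Poisson summation give
\[
 G_\psi(x,x-n/N)=N^{-d}\sum_\xi\psi(\xi/N)^2e(h(\xi/N))
 =\sum_{m\in\Z^d}\int\psi(\theta)^2e(h(\theta)-Nm\cdot\theta)\,d\theta .
\]
On the support of $\psi$, every derivative of $h$ is $O(|n|)$.
Lemma~\ref{lem:phase} gives $|\nabla h-Nm|\ge c_1|n|$, and hence
$|\nabla h-Nm|\gtrsim|n|+N|m|$. Integration by parts now yields
\[
 |G_\psi(x,x-n/N)|\le C_\psi(1+|n|)^{-d-1}.
\]
In particular $\norm{G_\psi}$ is bounded in $N$. For fixed $n$, the Riemann
sum above converges, uniformly in $x$, to
\[
 \int\psi(\theta)^2e(n\cdot\nabla_x\Phi(x,\theta))\,d\theta
 =\int_{\T^d}s_\psi(x,\eta)^2e(n\cdot\eta)\,d\eta .
\]
Expanding the trace and using dominated convergence, we obtain
\begin{equation}\label{eq:mom}
 N^{-d}\tr(G_{\psi_1}\cdots G_{\psi_p})\longrightarrow
 \iint s_{\psi_1}^2\cdots s_{\psi_p}^2\,dx\,d\eta .
\end{equation}
The method of moments proves (i) with $K_\psi,s_\psi$ in place of $K,s$.

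By Mirsky's inequality, the mean square difference between the ordered
singular values of $K$ and $K_\psi$ is at most $N^{-d}\norm{K-K_\psi}_F^2$,
which tends to $\int_Q(1-\psi)^2$. Now let $\psi$ increase to $1$ on $Q$.
This integral tends to zero and $s_\psi$ increases to $s$, which is finite
almost everywhere since $\iint s^2=1$. This proves (i).

(ii) Consider the open set of $(y,\eta)$ such that
$\nabla_x\Phi(y,\theta)\notin\eta+\Z^d$ for all $\theta\in\overline Q$. It
differs from $\{s=0\}$ by a null set. Choose a compact subset $\mathcal E$
of it with measure $|\mathcal E|>\nu'$. There is $\delta>0$ such that
\[
 \dist(\nabla_x\Phi(y,\theta)-\eta,\Z^d)\ge2\delta
 \qquad\text{for }(y,\eta)\in\mathcal E,\ \theta\in\overline Q .
\]
Represent each $x\in X$ in $y+[-1/2,1/2)^d$, and define
\[
 \phi_{y,\eta}(x)=c_Ne^{-\pi N\norm{x-y}^2}e(N\eta\cdot x),\qquad
 c_N^{-2}=N^d\int_Qe^{-2\pi N\norm z^2}dz .
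\]
Then $\norm{\phi_{y,\eta}}\to1$ uniformly. Integrating first in $\eta$ and
then in $y$ gives
\begin{equation}\label{eq:res}
 N^d\iint\phi_{y,\eta}\phi_{y,\eta}^*\,dy\,d\eta=I .
\end{equation}

Let $(y,\eta)\in\mathcal E$ and $\theta=\xi/N$ with $\xi\in\Omega$. Up to a
factor $N^{O(1)}$ and a conjugation, $(K^*\phi_{y,\eta})(\xi)$ is a Gaussian
sum over $n=Nx$ with phase $N\Phi(n/N,\theta)-\eta\cdot n$. Fix a small
$t\in(0,\delta)$. The terms with $|x-y|>2t$ are exponentially small in $N$.
To the others apply Lemma~\ref{lem:gauss} with $\rho=tN$ and
$\gamma=\pi t^2N$, in a coordinate where $\nabla_x\Phi(y,\theta)-\eta$ is at
distance at least $2\delta$ from $\Z$. Its hypotheses hold for small $t$,
because $\Phi(\cdot,\theta)$ is analytic uniformly in
$\theta\in\overline Q$. Hence $\norm{K^*\phi_{y,\eta}}\le e^{-2cN}$ on
$\mathcal E$, for some $c>0$ and all large $N$.

A unit left singular vector with singular value above $e^{-cN}$ therefore
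has inner product at most $e^{-cN}$ with each of these $\phi_{y,\eta}$. Let
$r$ be the number of the other singular values. Expanding in left singular
vectors and using \eqref{eq:res}, we get
\[
 (1-o(1))|\mathcal E|N^d\le
 N^d\iint_{\mathcal E}\norm{\phi_{y,\eta}}^2\,dy\,d\eta
 \le r+N^{2d}e^{-2cN}.
\]
This proves (ii).

(iii) Let $\mathfrak m(x,\eta)$ be the number of terms in \eqref{eq:s}. The
area formula gives
\begin{equation}\label{eq:vol}
 \int_{\T^d}\mathfrak m(x,\eta)\,d\eta
 =\int_Q|\det\nabla_x\nabla_\xi\Phi(x,\theta)|\,d\theta=:v(x).
\end{equation}
Since $x\mapsto\nabla_\xi\Phi(x,\theta)$ is a diffeomorphism of $\T^d$, we
have $\int v=1$. So $\mathfrak m$ has mean one. If $\nu>0$, it follows that
$\mathfrak m(x,\eta)\ge2$ at some point. Let $\theta\neq\theta'$ index two
terms of \eqref{eq:s} at that point.

Choose cutoffs $\psi,\psi'$ supported in $\mathcal V,\mathcal V'$ and
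positive at $\theta,\theta'$. The continuous functions $s_\psi$ and
$s_{\psi'}$ are both positive at $(x,\eta)$. By \eqref{eq:mom},
\[
 N^{-d}\norm{K_\psi^*K_{\psi'}}_F^2=N^{-d}\tr(G_\psi G_{\psi'})
\]
has a positive limit, while $\norm{K_\psi^*K_{\psi'}}$ stays bounded. Thus
$K_\psi^*K_{\psi'}$ has at least $cN^d$ singular values larger than some
$c>0$. It is obtained from the block in (iii) by multiplying on both sides
by contractions, so the same holds for that block.

(iv) If $\nu=0$, then $\mathfrak m\ge1$ almost everywhere. The continuous
function $v$ in \eqref{eq:vol} is then at least one and has mean one. Hence
\begin{equation}\label{eq:crit}
 v\not\equiv1\quad\Longrightarrow\quad\nu>0 .
\end{equation}
The condition $v\not\equiv1$ is open. If $v\equiv1$ for $\Phi$, then for
small $t\ne0$ the phase $\Phi(x_1+t\sin2\pi x_1,x_2,\dots,x_d,\xi)$
satisfies (A1) and (A2) and has $v=1+2\pi t\cos2\pi x_1$. So the condition
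is also dense.
\end{proof}

\textbf{Example 1.} Let $\Phi=x\cdot\xi+t\xi_1\sin2\pi x_1$ with
$0<t<1/(2\pi)$. The image of $\overline Q$ under $\nabla_x\Phi(x,\cdot)$ is
a box with one side of length $1+2\pi t\cos2\pi x_1$ and the others of
length one. This gives $\nu=2t$. Thus an arbitrarily small smooth warp makes
a positive fraction of the singular values of the discrete Fourier transform
exponentially small.

\medskip
\textbf{Example 2.} Let $c(x)$ be a positive, periodic, analytic and
nonconstant wave speed. Let $\Phi$ solve the eikonal equation
$\partial_t\Phi+c\norm{\nabla_x\Phi}=0$ with $\Phi|_{t=0}=x\cdot\xi$. For
small $t$, the Cauchy--Kovalevskaya theorem gives (A1) and (A2), and
\[
 \Phi=x\cdot\xi-tc\norm\xi+\tfrac14t^2\,\nabla(c^2)\cdot\xi
 +O(t^3\norm\xi).
\]
The mixed Hessian of the term linear in $t$ has rank at most one and is odd
in $\xi$. Therefore $v=1+\frac14t^2\Delta(c^2)+O(t^3)$. A nonconstant
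periodic function is not harmonic, so \eqref{eq:crit} gives $\nu>0$ for all
small $t>0$.

\medskip
\textbf{Example 3.} Suppose that (A1) and (A2) hold and that
$\Phi-x\cdot\xi$ is even in each $\xi_i$. Then
$\theta\mapsto\nabla_x\Phi(x,\theta)$ takes the same values modulo $\Z^d$ on
opposite faces of $\overline Q$. It induces a map of the torus that is
homotopic to the identity and hence onto, so $\nu=0$. The generalized Radon
phases $x\cdot\xi+(c_1(x)^2\xi_1^2+c_2(x)^2\xi_2^2)^{1/2}$, a common test
case, have this symmetry. When they are nondegenerate, they belong to the
exceptional class on which parts (ii) and (iii) of Theorem~\ref{thm:spec}
are silent. They satisfy (A2) if the axes $c_1(x),c_2(x)$ vary slowly
enough, though not for the particular coefficients in Example 1 of
\cite{LYY}.

\section{Conclusion}\label{sec:conc}

Under (A1)--(A4), coronas around the origin and along the frequency boundary
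put $KK^*$, to any accuracy, into an explicit nested form. This gives a
direct solver for the regularized problem whose cost is polylogarithmic in
$1/\mu$ and $1/\eps$. In two dimensions the solves are quasi-linear. For
scattered samples, lowering the exponent of the total cost would lower it
for dense linear systems as well.

Three questions remain open. The first is whether the two-dimensional
factorization can be made quasi-linear on the uniform grid, where
Theorem~\ref{thm:hard} does not apply. The second is whether the $\Ot(N^4)$
cost of a three-dimensional solve can be lowered. The third concerns phases
that violate (A2). Our analysis is in exact arithmetic, and we have not
studied the algorithm numerically or in fixed precision.

\end{document}
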